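# Exact Optimality of the Greenwave Policy under Non-Uniform Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A "greenwave" switches all traffic lights together, so that no vehicle stops after its first intersection. Zhu, Liu, Borst and Walid proved it optimal in a fluid model of one avenue whose cross streets are identical and sufficiently loaded. We study unequal roads, and compare the greenwave with all control policies, periodic or not. First, on every grid and at every stable load, the greenwave stays exactly and uniquely optimal when the arrival rates and switching times differ slightly. Second, we determine how much the cross traffic may differ on an avenue with $N$ cross streets. Let $\alpha$ be the avenue rate and $\beta$ the largest cross rate. If $2\alpha+\beta\le1$, the cross rates may lie anywhere in a range that tends to $(0,\beta]$ as $N$ grows. If $2\alpha+\beta>1$, the largest spread that guarantees optimality has exact order $N^{-3/2}$. For a larger spread we give an explicit policy that beats every greenwave.

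## I. Introduction

Coordinating the lights along a road lets a platoon of vehicles cross many intersections without stopping. The price is that all these intersections share one cycle, although each would choose its own if it stood alone. Whether coordination is worth this price is a basic question in traffic light control.

Zhu *et al.* [1] observed that deep reinforcement learning produces greenwaves on a grid. They explained this by proving that the greenwave is the unique optimal policy in a fluid model. Their theorem has three restrictions. 1) All cross streets have the same rate $\beta$ and the same switching times. 2) The proof is given for $2\alpha+\beta\ge1$ and $\alpha+2\beta\ge1$, where $\alpha$ is the avenue rate. 3) There is only one avenue.

The first restriction is the hardest to remove. Under uniform traffic all intersections prefer the same cycle, so lower bounds for isolated intersections are tight. Under non-uniform traffic these bounds are generally not tight. A competing policy may use several cycle lengths, or keep the lights together for a long time and then let one of them drop a cycle.

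In this paper we bound what such policies can gain. We make three contributions.

- We give an explicit condition under which the greenwave is uniquely optimal, however unequal the cross streets are. The same result covers uniform grids at all loads and contains the theorem of [1] (Theorem 1).
- On every grid and at every load, we prove that exact optimality survives small independent changes in the rates of all roads and the switching times of all cross streets (Theorem 2).
- For a long avenue, we show that the tolerance to unequal cross traffic changes sharply at $2\alpha+\beta=1$. Above this threshold we prove matching bounds of order $N^{-3/2}$ (Theorem 3).

Section II reviews earlier work and Section III sets up the model. Section IV states the results, Section V applies them to two examples, and Section VI concludes. The appendix contains all proofs.

## II. Related Works

The closest results come from signal coordination and from the control of switching servers.

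### A. Signal Coordination

Bavarez and Newell [2] studied essentially the same fluid model of a one-way avenue. They optimized the offsets for a given common cycle and given splits. They also found settings in which running some lights at a half or a third of the cycle reduces the delay. Thus a common cycle is not always optimal.

MAXBAND [3] maximizes the width of the green band under a common cycle. Panaggio *et al.* [4] optimized the timing of an idealized two-way street. Muralidharan *et al.* [5] analyzed the periodic regime of a given fixed-time plan. The theorem of [1] differs from these results because it allows durations to change from cycle to cycle. We take the model from [1], together with the idea of bounding a queue by the squared lengths of its blocked periods.

### B. Switching Servers

An isolated intersection is a server with two queues and setup times. Lan and Olsen [6] gave fluid lower bounds for such servers. Van Eekelen *et al.* [7] found the optimal two-queue cycle, which may keep serving an empty queue. The three cases in Section III-C are this known solution with aggregated weights. The same authors studied flow lines in which the servers process the same two products [8]. Hu *et al.* [9] connected optimal fluid cycles of a single server with stochastic polling systems.

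In ergodic optimization, the persistence of an optimal periodic orbit under a change of the cost is called locking [10], [11]. Theorem 2 is a statement of this kind, although here the dynamics and the capacity constraints also change.

To our knowledge, optimality among all policies has not been proved for an avenue or grid with unequal roads, and the threshold and exponent in Theorem 3 are new. Our proofs do not rely on any cited result.

## III. Model Description and Problem Formulation

### A. Model for a Grid Road Network

There are $M$ avenues and $N$ cross streets. Avenue $i$ meets cross street $j$ at node $n=(i,j)$. The network starts empty. Fluid enters avenue $i$ at rate $\alpha_i>0$ and cross street $j$ at rate $\beta_j>0$. It visits the nodes of its road in a fixed order, without turning and without travel time. We put
$$\alpha=\max_i\alpha_i,\qquad \beta=\max_j\beta_j,\qquad \gamma=1-\alpha-\beta,$$
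and assume the stability condition $\gamma>0$.

Each light repeats the cycle yellow, red, orange, green. Avenue fluid passes only during green and cross fluid only during red. It passes at unit rate when there is a queue, and at its inflow rate otherwise.

On cross street $j$ the yellow and orange periods have fixed lengths $Y_j$ and $O_j$. Their sum $L_j>0$ is the *switching time*. A *policy* is any choice of the initial phases and of all red and green durations at all nodes. The model of [1] is the case $M=1$.

A two-way road can be counted as two roads. Requiring them to share lights only restricts the policies, and the greenwave meets this requirement. Theorems 1 and 2 therefore also cover two-way grids.

### B. Objective Function

Let $\Phi_i(t)$ and $\Psi_j(t)$ be the total queues on avenue $i$ and cross street $j$. Given weights $w_i,w'_j>0$, the cost of a policy is
$$J=\limsup_{T\to\infty}\frac1T\int_0^T Z(t)\,dt,\qquad Z=\sum_i w_i\Phi_i+\sum_j w'_j\Psi_j. \tag{1}$$
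We write
$$A_i=\frac{w_i\alpha_i}{1-\alpha_i},\qquad B_j=\frac{w'_j\beta_j}{1-\beta_j},\qquad A=\sum_iA_i,\qquad B=\sum_jB_j .$$

### C. The Greenwave Policy

Let all lights start a cycle at the times $0,U,2U,\dots$, with a common green duration $G$. Queues then form only at the first node of each road. They are emptied in every cycle when $(G,U)$ belongs to
$$\mathcal F=\{(G,U):\ G\ge\alpha U,\ \ G+L_j\le(1-\beta_j)U\ \text{ for all } j\}. \tag{2}$$
Each queue traces one triangle per cycle, so the cost is $H(G,U)/U$, where
$$H(G,U)=\tfrac12A(U-G)^2+\tfrac12\sum_jB_j(G+L_j)^2. \tag{3}$$
Let $J^*$ be the minimum of $H/U$ on $\mathcal F$. The minimizer $(G^*,U^*)$ is unique because $H-J^*U$ is strictly convex. We call the corresponding policy *the greenwave*.

When all $L_j=1$, the minimizer is the following point $(\hat G,\hat U)$, as Lemma 3 verifies.

- **Case (i).** If
$$B(1-\beta)(1-2\alpha-\beta)\ge A(1-\alpha)^2, \tag{4}$$
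then $\hat U^{-2}=\alpha^2+(1-\alpha)^2A/B$ and $\hat G=\alpha\hat U$.
- **Case (ii).** If $A(1-\alpha)(1-\alpha-2\beta)\ge B(1-\beta)^2$, then $\hat U^{-2}=\beta^2+(1-\beta)^2B/A$ and $\hat G=(1-\beta)\hat U-1$.
- **Case (iii).** Otherwise $\hat U=1/\gamma$ and $\hat G=\alpha/\gamma$. This is the shortest stable cycle.

The greenwave is *optimal* if every policy has $J\ge J^*$. It is *uniquely optimal* if, in addition, every policy with $J=J^*$ has two properties:

- All queues beyond the first node of each road have time average zero.
- At every node, the green durations $G_k$ and lengths $U_k$ of the cycles completed by time $T$ satisfy $\sum_k[(G_k-G^*)^2+(U_k-U^*)^2]=o(T)$.

## IV. Optimality of the Greenwave Policy

We begin with policies whose lights have the same average cycle length.

**Proposition 1.** *For arbitrary rates, weights and switching times, the greenwave is uniquely optimal among the policies for which the numbers of cycles completed by time $T$ at any two nodes differ by $o(T)$.*

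The three theorems place no restriction on the competing policies.

**Theorem 1.** *Suppose that all avenues have the same rate and all switching times are equal. If (4) holds, or if all cross streets have the same rate, then the greenwave is uniquely optimal.*

**Remark 1.** Consider uniform traffic with $2\alpha+\beta\ge1$ and $\alpha+2\beta\ge1$. Case (iii) then applies for all weights. Letting all weights but one tend to zero shows that one greenwave minimizes the queues on all roads at once, among policies of finite cost. The case $M=N=1$ gives the same conclusion for the queue at a first node. This recovers the theorem of [1]. If either inequality fails, $U^*$ depends on the weights, and uniqueness shows that no policy minimizes all queues at once.

**Theorem 2.** *Fix $M$, $N$, the weights, and the largest rates $\alpha,\beta$. There is $\delta_0>0$ such that the greenwave is uniquely optimal whenever*
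$$\alpha_i\ge\alpha-\delta_0,\qquad \beta_j\ge\beta-\delta_0,\qquad L_j\ge(1-\delta_0)\max_l L_l\qquad\text{for all } i,j .$$

Now take one avenue, unit weights and equal switching times. Define the *tolerance* $\Delta_N$ as the supremum of all $\delta\in[0,\beta)$ such that the greenwave is optimal for every choice of cross rates with $\max_j\beta_j=\beta$ and $\min_j\beta_j\ge\beta-\delta$.

**Theorem 3.** *Fix $\alpha,\beta>0$ with $\alpha+\beta<1$.*

*(a) If $2\alpha+\beta\le1$, then $\Delta_N\to\beta$ as $N\to\infty$. If the inequality is strict, then $\Delta_N\ge\beta-O(1/N)$.*

*(b) If $2\alpha+\beta>1$, there are $c,C>0$, depending only on $\alpha$ and $\beta$, such that*
$$cN^{-3/2}\le\Delta_N\le CN^{-3/2}\qquad\text{for all } N .$$

The exponent has an informal explanation. If all but one of the streets have rate $\beta-\delta$, a shorter cycle saves order $N\delta$ per unit time. The busiest node can follow this cycle if it drops one cycle in every $P$, and its backlog then costs order $\delta P$. So $P$ can be at most of order $N$.

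To drop a cycle without starving the other nodes, the avenue must first store a queue of order one. Building it over $p$ cycles costs order $p$ on the avenue and $N/p$ on the cross streets, hence $\sqrt N$ at best. The greenwave is beaten when $N\delta$ exceeds $\sqrt N/P\approx N^{-1/2}$. The appendix makes this construction precise and proves that no policy improves its order.

## V. Performance Evaluation

We evaluate the formulas on two avenues with unit weights and $L_j=1$.

First let $\alpha=0.2$ and $\beta=0.4$. Condition (4) reads $B\ge4/3$. It holds whenever $N\ge7$ and all cross rates are at least $0.1$, so the rates may differ by a factor of four. With five streets at rate $0.4$ and five at rate $0.1$, in any order, the optimal cycle is $U^*\approx3.51$ and the optimal cost is $J^*\approx1.886$. The shortest cycle, used in [1], has length $2.5$ and cost $1.95$.

Next let $\alpha=0.5$ and $\beta=0.25$, the arrival parameters of the grid experiment in [1]. Under uniform traffic the greenwave is optimal for every $N$. Since $2\alpha+\beta>1$, however, a spread of order $N^{-3/2}$ in the cross rates can make it suboptimal.

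## VI. Conclusion

The exact optimality of the greenwave does not require identical roads. It holds on every grid with nearly uniform data. On a long avenue it tolerates almost arbitrary cross traffic when $2\alpha+\beta\le1$, and in the worst case only a spread of order $N^{-3/2}$ otherwise.

These results concern deterministic flows without turning traffic. Random arrivals, and the optimal policy when the greenwave fails, remain to be studied.

## Appendix

In Parts A–F we fix a policy with $J<\infty$, so all its red and green periods are finite. The letters $c,C$ denote positive constants that do not depend on the policy and may change from line to line. Error terms in $T$ may depend on the policy and on all parameters.

### A. Queue Evolution

For $n=(i,j)$, let $X_n$ be the fluid of avenue $i$ queued at $n$ or upstream of it. Let $x_n$ and $y_n$ be the avenue and cross queues that $n$ would have, under its own schedule, if all other lights were removed. Thus
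$$x_n(t)=\sup_{s\le t}\{\alpha_i(t-s)-\text{green time of } n \text{ in } [s,t]\}.$$
The fluid passing $n$ cannot exceed the green time, and the same holds for red. Hence
$$x_n\le X_n\le\Phi_i,\qquad y_n\le\Psi_j . \tag{5}$$
All these functions are 1-Lipschitz. If $M=1$, then $y_n=\Psi_j$.

We make two normalizations. First, we choose the time unit so that $\max_jL_j=1$. Second, we shift $\Psi_j$, the functions $y_n$ and the red periods on cross street $j$ earlier by $Y_j$. This does not change $J$. Cycle $k$ of a node is now an interval $[s_k,s_{k+1}]$ made of a red period $R_k$, a pause $L_j$, and a green period $G_k$, in this order. Put
$$U_k=s_{k+1}-s_k,\quad r_k=R_k+L_j,\quad g_k=G_k+L_j,\quad \xi_k=x_n(s_k),\quad \zeta_k=y_n(s_k+R_k).$$
Let $\omega_n=(1-\alpha_i)\mathbf 1\{x_n=0\}$. We write $\int_k$ for the integral over cycle $k$, and $[f]_k=f(s_{k+1})-f(s_k)$.

**Lemma 1.** *Every cycle satisfies*
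$$G_k-\alpha_iU_k=\int_k\omega_n-[x_n]_k,\qquad R_k-\beta_jU_k\ge-[y_n]_k, \tag{6}$$
$$\begin{aligned}(1-\alpha_i)\int_kx_n&=\tfrac12\alpha_ir_k^2+\xi_kr_k-\tfrac12[x_n^2]_k,\\ (1-\beta_j)\int_ky_n&=\tfrac12\beta_jg_k^2+\zeta_kg_k-\tfrac12[y_n^2]_k.\end{aligned} \tag{7}$$

*Proof.* The relations (6) express conservation of fluid. The function $(x_n^2/2)'+(1-\alpha_i)x_n$ vanishes during green, and equals $x_n=\xi_k+\alpha_i(t-s_k)$ otherwise. Integrating gives the first line of (7). The second line follows in the same way. ∎

Call $T$ *calm* if $Z(T)\le T^{1/4}$. Since $J<\infty$, every large $T$ is followed within $O(T^{3/4})$ by a calm time. So a nondecreasing function that is $o(T)$ along calm times is $o(T)$.

At a calm time the current cycle of each node has age $O(T^{1/4})$. Indeed, its elapsed green time $g$ is at most $y_n(T)/\beta_j$, and its elapsed non-green time is at most $(x_n(T)+g)/\alpha_i$. Summing (6) and (7) over completed cycles therefore leaves boundary terms $o(T)$. From now on $T\to\infty$ through calm times, and $K_n(T)$ is the number of cycles completed at $n$.

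### B. Policies with a Common Cycle Length

**Lemma 2.** *Let $I$ be an interval, $K\ge1$ and $U=|I|/K$. Let $K\bar G_n$ be the green time of node $n$ in $I$. Suppose that $0\le h\le K$ and that every node satisfies*
$$\begin{gathered}\alpha_iU-h/K\le\bar G_n\le(1-\beta_j)U-L_j+h/K,\\ w_i\int_I\Phi_i\ge\tfrac12KA_i(U-\bar G_n)^2-h,\qquad w'_j\int_I\Psi_j\ge\tfrac12KB_j(\bar G_n+L_j)^2-h.\end{gathered} \tag{8}$$
*Put $G^\circ=\max_i\min_j\bar G_{(i,j)}$. Then $(G^\circ,U)$ is within $Ch/K$ of $\mathcal F$, and*
$$\int_IZ\ge KH(G^\circ,U)-(M+N)h\ge J^*|I|-Ch .$$
*Here $C$ depends only on $M$, $N$, $\alpha$, $\beta$, the weights, and an upper bound on $U$.*

*Proof.* Every avenue has a node with $\bar G_n\le G^\circ$. Every cross street has a node with $\bar G_n\ge G^\circ$, namely its node on the maximizing avenue. Applying (8) at these nodes gives the first cost bound. It also shows that $(G^\circ,U)$ satisfies the constraints (2) up to $h/K$.

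Put $d=2h/(K\gamma)$. The point $(G^\circ+h/K+\alpha d,\ U+d)$ then lies in $\mathcal F$. The function $H-J^*U$ is nonnegative there and is Lipschitz on bounded sets, which gives the second bound. ∎

*Proof of Proposition 1.* Take $I=[0,T]$ and $K=K_{(1,1)}(T)$. By (5) and (7), $\sum_kU_k^2=O(T)$. The Cauchy–Schwarz inequality shows that $U=T/K$ is bounded, and clearly $U\ge\min_jL_j$. Since $K_n(T)=K+o(T)$,
$$\sum_kr_k^2=K(U-\bar G_n)^2+\sum_k(r_k-U+\bar G_n)^2+o(T),$$
and similarly for $\sum_kg_k^2$. So (5)–(7) give (8) with $h=o(T)$, and Lemma 2 gives $J\ge J^*$.

Suppose $J=J^*$. Then $(G^\circ,U)\to(G^*,U^*)$, and the average queue of each road converges to its greenwave value. The two cost bounds in (8) now force $\bar G_n\ge G^*-o(1)$ and $\bar G_n\le G^*+o(1)$ at every node. Hence the nonnegative terms discarded in deriving (8) are $o(T)$. These include the squared deviations of $r_k$ and $G_k$, and the integrals of $\Phi_i-x_n$ and $\Psi_j-y_n$. At the first node of a road, these differences are the downstream queues. ∎

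### C. A Lower Bound for Each Cycle

Define $(\hat G,\hat U)$ by cases (i)–(iii), whether or not the $L_j$ are equal. Put
$$\hat H(G,U)=\tfrac12A(U-G)^2+\tfrac12B(G+1)^2,\qquad \hat r=\hat U-\hat G,\qquad \hat J=\hat H(\hat G,\hat U)/\hat U .$$

**Lemma 3.** *We have $\hat G\ge\alpha\hat U$ and $\hat r\ge1+\beta\hat U$. There are $\nu,\mu\ge0$ such that, for all $G$ and $U$ and with $r=U-G$,*
$$\hat H(G,U)-\hat JU=\tfrac A2(r-\hat r)^2+\tfrac B2(G-\hat G)^2+\nu(G-\alpha U)+\mu(r-1-\beta U). \tag{9}$$
*In case (i), $\mu=0$.*

*Proof.* The two sides have the same Hessian. They agree at $(\hat G,\hat U)$ provided that each nonzero multiplier belongs to a tight constraint. Their gradients agree there if
$$\nu-\mu=B(\hat G+1)-A\hat r,\qquad (1-\beta)\mu-\alpha\nu=A\hat r-\hat J. \tag{10}$$
In case (iii) both constraints are tight, and (10) has the nonnegative solution
$$\mu=\frac{A(1-\alpha)^2+B(1-\beta)(2\alpha+\beta-1)}{2\gamma^2},\qquad \nu=\frac{B(1-\beta)^2+A(1-\alpha)(\alpha+2\beta-1)}{2\gamma^2}. \tag{11}$$

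In case (i), condition (4) says that $\hat U\ge1/\gamma$, which gives $\hat r\ge1+\beta\hat U$. Take $\mu=0$ and define $\nu$ by the first equation in (10). The second equation holds because $\hat U$ minimizes $\hat H(\alpha U,U)/U$. Finally, $A\hat r^2=B(1-\hat G)(1+\hat G)$ and $\hat r\ge1$ give $\nu\ge0$. Case (ii) follows by exchanging the two directions. ∎

It follows that $\hat J\ge J^*$, with equality when all $L_j=1$.

We next distribute the cost over the nodes. Put
$$\theta_n=\frac{A_iB_j}{AB},\qquad Z_n=A\frac{1-\alpha_i}{\alpha_i}\Phi_i+B\frac{1-\beta_j}{\beta_j}\Psi_j,\qquad \Pi_n=\frac{Ax_n^2}{2\alpha_i}+\frac{By_n^2}{2\beta_j}.$$
Then $\sum_n\theta_n=1$ and $\sum_n\theta_nZ_n=Z$. During cycle $k$ of node $n$, define the nonnegative functions
$$a_n=\Phi_i-x_n+\frac{(r_k-\hat r)^2+\xi_k}{U_k},\qquad b_n=\Psi_j-y_n+\frac{(G_k-\hat G)^2+\zeta_k}{U_k}.$$

**Lemma 4.** *If $L_j\ge1/2$, then*
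$$\begin{aligned}\int_k(Z_n-J^*)\ge{}&\frac\gamma2\int_k(Aa_n+Bb_n)+\nu(G_k-\alpha U_k)+\mu(r_k-1-\beta U_k)\\&-[\Pi_n]_k-2B(1-L_j)U_k .\end{aligned} \tag{12}$$

*Proof.* By (7), $\int_kZ_n+[\Pi_n]_k$ equals
$$\frac{Ar_k^2+Bg_k^2}2+\frac{A\xi_kr_k}{\alpha_i}+\frac{B\zeta_kg_k}{\beta_j}+A\frac{1-\alpha_i}{\alpha_i}\int_k(\Phi_i-x_n)+B\frac{1-\beta_j}{\beta_j}\int_k(\Psi_j-y_n).$$
Since $G_k+1\le2U_k$, the first term is at least $\hat H(G_k,U_k)-2B(1-L_j)U_k$. Now use (9), $\hat J\ge J^*$ and $r_k,g_k\ge1/2$. ∎

*Proof of Theorem 1.* Here $L_j=1$ and $\alpha_i=\alpha$, and either $\mu=0$ or all $\beta_j=\beta$. By (6), the multiplier terms in (12) sum to at least $-o(T)$. Summing (12) over cycles and averaging over nodes with weights $\theta_n$ gives $J\ge J^*$.

If equality holds, then $\sum_k(U_k-\hat U)^2=o(T)$ at every node. Hence $K_n(T)=T/\hat U+o(T)$, and Proposition 1 applies. ∎

### D. Alignment of the Lights

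We work in two settings.

- **Fixed grid.** Here $\alpha_i\ge\alpha/2$, $\beta_j\ge\beta/2$ and $L_j\ge1/2$. Constants may depend on $\alpha,\beta,M,N$ and the weights. Put $e_n=a_n+b_n$.
- **Long avenue.** Here $M=1$, all weights and all $L_j$ equal $1$, $2\alpha+\beta\ge1$, and $\beta_j\ge\beta_->0$. Constants may depend only on $\alpha,\beta,\beta_-$. We take $N$ so large that case (iii) holds and, by (10), $\nu-\mu\ge cN$. Put $e_n=a_n/N+b_n+\omega_n$.

We consider intervals that begin after every node has started its first cycle. The *excess* of an interval $I$ is $\mathcal E(I)=\sum_n\int_Ie_n$. A time $\tau$ is a *$z$-cut* if every node $n$ has a cycle start $s$ such that
$$|s-\tau|\le z,\quad X_n(s)\le z,\quad |y_n(s)-\beta_j(\hat G+L_j)|\le z,\quad \Psi_j(s)-y_n(s)\le z . \tag{13}$$

**Lemma 5.** *In either setting there are constants $\eta,D,C$ with the following property. Suppose that $\mathcal E=\mathcal E(I)\le\eta$, and remove length $D$ from each end of $I$. Every cycle meeting the remainder has length at most $2\hat U$. Every cycle start in the remainder, at any node, is a $z$-cut with*
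$$z=C\big(\mathcal E+\sqrt{\mathcal E/N}\big)<1/8 .$$

*Proof.* Put $\epsilon=\sqrt{\mathcal E}$, which is small when $\eta$ is. Each step holds after a further bounded length is removed from the ends of $I$.

*Step 1: reference nodes.* Call $n$ a reference node if $\int_I(a_n+b_n)\le\mathcal E$. On a fixed grid all nodes qualify. On a long avenue we use one node $n_0$ with $\int_Ie_{n_0}\le\mathcal E/N$.

On a cycle longer than $2\hat U$ we have $a_n+b_n\ge(U_k-\hat U)^2/(2U_k)\ge\hat U/4$. So a reference node has no such cycle away from the ends, and its cycles there lie wholly in $I$. Consequently
$$|r_k-\hat r|+|G_k-\hat G|+\xi_k\le C\epsilon,\qquad \zeta_k\le\mathcal E. \tag{14}$$
At a reference node, $\Phi_i-x_n$ and $\Psi_j-y_n$ are nonnegative and 2-Lipschitz, with integrals at most $\mathcal E$. They are therefore at most $C\epsilon$.

*Step 2: the other nodes of a long avenue.* Here $\alpha\hat r=(1-\alpha)\hat G$. Step 1 at $n_0$ gives $x_n\le\Phi_1\le\alpha\hat r+C\epsilon$ for every $n$. Also $\int_I\omega_n\le\mathcal E$. So a non-green period lasts at most $\hat r+C\epsilon$, and a green period at most $\hat G+C\epsilon$. The cycles again lie in $I$, and $\int_Ib_n\le\mathcal E$ gives $|G_k-\hat G|\le\epsilon$ and $\zeta_k\le\mathcal E$. Next,
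$$\xi_{k+1}=\big(x_n(s_k+r_k)-(1-\alpha)G_k\big)^+\le C\epsilon .$$
Then (6) gives $|r_k-\hat r|\le C\epsilon$. Thus (14) holds at every node.

*Step 3: pairing the cycles.* Let $n$ be any node and $n'$ a reference node on the same avenue. Both $x_n$ and $x_{n'}$ peak when their green periods begin, at height $\alpha_i\hat r+O(\epsilon)$. At a peak time $t$ of $x_n$,
$$x_{n'}(t)\ge\Phi_i(t)-C\epsilon\ge\alpha_i\hat r-C\epsilon .$$
Where it is positive, $x_{n'}$ has slope $\alpha_i$ or $\alpha_i-1$. So it has a peak within $C\epsilon$ of $t$. By (14), the endpoints of the two cycles agree within $C\epsilon$. Cycle starts at one node are at least $1/2$ apart, so consecutive cycles of $n$ are paired with consecutive cycles of $n'$.

On a fixed grid the same argument pairs the cycles along a cross street. It uses $y_n$, which peaks at cycle starts at height $\zeta_{k-1}+\beta_jg_{k-1}$. Any two nodes are linked by an avenue and a cross street, so (13) holds with $z=C\epsilon$. This proves the lemma for a fixed grid.

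*Step 4: a sharper bound for a long avenue.* Let $s$ and $s'$ be paired starts of $n$ and $n_0$. The preceding green periods overlap for at least $\hat G/2$, and on this overlap
$$\Phi_1-x_{n_0}\ge x_n-x_{n_0}\ge(1-\alpha)(s-s')-2\mathcal E .$$
The following non-green periods overlap for at least $\hat r/2$, and there
$$\Phi_1-x_{n_0}\ge X_n-x_{n_0}\ge X_n(s)+\alpha(s'-s)-\mathcal E .$$
Since $\int_I(\Phi_1-x_{n_0})\le\mathcal E$, these bounds give $|s-s'|+X_n(s)\le C\mathcal E$.

By (6), paired green durations then differ by at most $C\mathcal E$. At $n_0$ we have $|G_k-\hat G|\le\sqrt{\mathcal E/N}$. Finally, $y_n(s_k)=\zeta_{k-1}+\beta_j(G_{k-1}+1)$ and $y_n=\Psi_j$, so (13) follows. ∎

We now divide time into consecutive *windows* of length $\ell=2D+2\hat U+2$. Fix $\sigma\le\eta/4$, and call a window *good* if its excess is at most $\sigma$. In each good window choose a cycle start of node $(1,1)$ at distance at least $D+1$ from the ends. By Lemma 5 such a start exists, and it is a $z$-cut with
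$$z=C\big(\sigma+\sqrt{\sigma/N}\big). \tag{15}$$

A *block* is the interval between two successive chosen cuts. The cycles of a node in a block are those between its two starts in (13). A block is *quiet* if the windows meeting it have total excess at most $\eta$, and *loud* otherwise. By Lemma 5, all nodes perform the same number of cycles in a quiet block, each of length at most $2\hat U$.

Let $\mathcal E'(I)$ be the excess of the non-good windows inside a block $I$. Each of them has excess above $\sigma$, so every loud block satisfies
$$\mathcal E'(I)\ge\eta/2,\qquad |I|\le3\ell\,\mathcal E'(I)/\sigma . \tag{16}$$

The *tail* runs from the last chosen cut before $T-1$ to $T$, or from $0$ if there is no such cut. In its $\mathcal E'$ we count only windows covered by completed cycles at all nodes. The length bound in (16) then holds for the tail up to $o(T)$.

### E. Optimality on a Nearly Uniform Grid

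*Proof of Theorem 2.* We use the fixed-grid setting. By (13), all queues are bounded near a cut. The values of $x_n$ and $y_n$ at the starts belonging to any two cuts differ by at most $2z$.

Let $I$ be a maximal run of quiet blocks. All nodes perform the same number $K$ of cycles in it, and $|I|/K\le2\hat U$. Sum (6) and (7) over these cycles, and apply (5) and the Cauchy–Schwarz inequality. This gives (8) with $h=Cz$, however long the run is. For small $\sigma$, Lemma 2 yields
$$\int_I(Z-J^*)\ge-Cz .$$

Now let $I$ be a loud block. By (6), the two multiplier terms in (12) together are at least $-[\nu x_n+\mu y_n]_k-C\delta_0U_k$. Summing (12) gives
$$\int_I(Z-J^*)\ge c\,\mathcal E'(I)-C\delta_0|I|-Cz .$$
The same bound holds for the tail, up to $o(T)$.

Charge each quiet run to the loud block that follows it. At most one run is left over. In view of (15) and (16), we can choose first $\sigma$ and then $\delta_0$ so small that each loud block, after this charge, contributes at least $\frac c2\mathcal E'(I)$. Let $\Lambda(T)$ be the total length of the loud blocks and the tail. Using (16) again, we obtain a constant $c'>0$ with
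$$\int_0^T(Z-J^*)\ge c'\Lambda(T)-o(T).$$

Hence $J\ge J^*$. If $J=J^*$, then $\Lambda(T)=o(T)$. Cycle counts agree in quiet blocks, so they differ by $o(T)$ overall, and Proposition 1 gives uniqueness. ∎

### F. Optimality on a Long Avenue

We use the long-avenue setting and number the nodes $1,\dots,N$. Fix a node $m$ with $\beta_m=\beta$, and let $\delta=\max_n(\beta-\beta_n)$. Let $E_n(T)$ be the integral of $e_n$ over the completed cycles of $n$. Put
$$E(T)=\sum_nE_n(T),\qquad S_n(T)=K_n(T)-\gamma T .$$

The multiplier terms in (12) equal $(\nu-\mu)(G_k-\alpha U_k)+\mu(\gamma U_k-1)$. Also $c/N\le\theta_n\le C/N$, while $B$ and $\nu-\mu$ are at least $cN$. So (6) and (12) give
$$\int_0^T(Z-J^*)\ge cE(T)-\mu\sum_n\theta_nS_n(T)-o(T). \tag{17}$$
It remains to bound $S_n$, the number of extra cycles of node $n$.

Let $V_n=X_n+y_n$. Let $\Omega_k\ge0$ be the green and red capacity that node $n$ leaves unused in cycle $k$ in the actual network. Conservation of fluid gives
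$$[V_n]_k=1-(\gamma+\beta-\beta_n)U_k+\Omega_k. \tag{18}$$
For an interval $I$ between cuts, let $K_n(I)$, $\Omega_n(I)$ and $E_n(I)$ be the number of cycles of $n$, their unused capacity, and the integral of $e_n$ over them. By (13) and (18),
$$S_n(I):=K_n(I)-\gamma|I|=(\beta-\beta_n)|I|-\Omega_n(I)+O(z). \tag{19}$$

The next lemma is the source of the exponent. It shows that a node cannot gain a cycle on node $m$ cheaply.

**Lemma 6.** *There is $\epsilon>0$ with the following property. If $I$ is a block between $z$-cuts, $z\le\epsilon^2$, and $K_n(I)>K_m(I)$, then*
$$\Omega_n(I)+\delta|I|+E_n(I)>\epsilon^2/\sqrt N .$$

*Proof.* Suppose that the sum is at most $\epsilon^2/\sqrt N$. We derive a contradiction for small $\epsilon$, with implied constants independent of $\epsilon$. Let $s_0<\dots<s_K$ be the starts of $n$ in the block, so that $K_m:=K_m(I)<K$. Put $u_k=G_k-\hat G$, $\chi_k=X_n(s_k)$ and $E=E_n(I)$.

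*Step 1: node $n$ keeps an almost exact schedule.* We have $\sum_k(u_k^2+\zeta_k)\le E$. The difference $X_n-x_n$ is constant during a non-green period, which has length at least $1$. Hence $\chi_k\le\int_ka_n$, and $\sum_{k<K}\chi_k\le NE$. Conservation of fluid gives
$$\chi_{k+1}-\chi_k=\alpha(R_k+1)-(1-\alpha)G_k+O(\Omega_k),\qquad (1-\beta_n)R_k=y_n(s_k)-\zeta_k+O(\Omega_k).$$
Here $y_n(s_k)=\zeta_{k-1}+\beta_n(G_{k-1}+1)$ for $k\ge1$, and (13) controls $y_n(s_0)$. With $\hat R=\beta\hat U$, we have $\alpha(\hat R+1)=(1-\alpha)\hat G$ and $(1-\beta)\hat R=\beta(\hat G+1)$. Therefore
$$|\chi_{k+1}-\chi_k|\le C\big(|u_k|+|u_{k-1}|+\zeta_k+\zeta_{k-1}+\Omega_k+\delta\big),$$
where $z$ replaces the terms with index $-1$. Over $p$ consecutive cycles, $\chi$ thus changes by at most $C(\sqrt{pE}+\epsilon^2)$.

Suppose that some $\chi_l>2\epsilon$. Then $0<l<K$. Let $k<l$ be the last index with $\chi_k\le\epsilon$. Then $l-k\le NE/\epsilon$, so
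$$\epsilon\le C\big(\sqrt{NE^2/\epsilon}+\epsilon^2\big)\le C(\epsilon^{3/2}+\epsilon^2),$$
which is false for small $\epsilon$. So all $\chi_k\le2\epsilon$, and $V_n(s_k)=\beta_n(\hat G+1)+O(\epsilon)$. Summing (18) gives, uniformly in $k$,
$$s_K-s_k=(K-k)\hat U+O(\epsilon). \tag{20}$$

*Step 2: node $m$ is upstream of $n$.* Then $X_m(s_k)\le\chi_k\le2\epsilon$. Let $t_0$ and $t_K$ be the starts of $m$ at the two cuts. For $0<k<K$, let $t_k=s_k$ if $m$ is green at $s_k$. Otherwise let $t_k$ be the start of the current cycle of $m$. Then $t_k=s_k+O(\epsilon)$ and $X_m(t_k)\le2\epsilon$, and no non-green period of $m$ straddles any $t_k$. Put
$$h_k=(1-\alpha)(t_{k+1}-t_k)-1+X_m(t_{k+1})-X_m(t_k)=\hat R+O(\epsilon).$$

The green time of $m$ in $[t_k,t_{k+1}]$ is at least the avenue fluid that passes $m$. So if this interval contains a non-green period, its red time is at most $h_k$. Otherwise its red time is zero. Since $K_m<K$, the second alternative occurs at least once. By telescoping and (20), the total red time of $m$ is at most
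$$\sum_kh_k-\hat R/2=K\hat R-\hat R/2+O(\epsilon).$$
But (6) and (13) show that it is at least $\beta(t_K-t_0)-2z=K\hat R-O(\epsilon)$. This is a contradiction.

*Step 3: node $m$ is downstream of $n$.* Then $X_m\ge X_n$. Number the starts of $m$ in the block as $t_{K-K_m}<\dots<t_K$. Put $d_k=s_k-t_k$ and $\hat V=\beta(\hat G+1)$. Summing (18) at node $m$ and using (20) gives, uniformly in $k$,
$$V_m(t_k)\le V_m(t_K)+\gamma(t_K-t_k)-(K-k)\le\hat V+\gamma d_k+O(\epsilon). \tag{21}$$

The cycle $[t_k,t_{k+1}]$ has length $U=\hat U+d_k-d_{k+1}+O(\epsilon)$. Its green duration $G$ satisfies $G\ge\alpha U-X_m(t_{k+1})$, and $y_m(t_{k+1})\ge\beta(G+1)$. Hence
$$V_m(t_{k+1})\ge(1-\beta)X_m(t_{k+1})+\hat V+\alpha\beta(d_k-d_{k+1})-O(\epsilon). \tag{22}$$

Suppose that $d_{k+1}\le\hat G/2$. Then
$$X_m(t_{k+1})\ge X_n(t_{k+1})\ge(1-\alpha)d_{k+1}-\Omega_n(I).$$
This is trivial if $d_{k+1}\le0$, and otherwise holds because $n$ is green on $[t_{k+1},s_{k+1}]$. Insert this bound in (22) and compare with (21) at $k+1$. The terms in $d_{k+1}$ cancel, because $(1-\alpha)(1-\beta)-\alpha\beta=\gamma$. We are left with $d_k\le C\epsilon\le\hat G/2$.

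Since $d_K\le2z$, backward induction gives $d_{K-K_m}\le C\epsilon$. But $t_{K-K_m}$ is within $2z$ of $s_0$, so $d_{K-K_m}\ge s_1-s_0-2z\ge1-2z$. This is again a contradiction. ∎

**Proposition 2.** *In the long-avenue setting, the greenwave is optimal if $\delta\le cN^{-3/2}$. If $2\alpha+\beta=1$, it is optimal for all sufficiently large $N$, without this restriction on $\delta$.*

*Proof.* Fix $n$, and call a block *gaining* if $K_n(I)>K_m(I)$. Gaining blocks are loud. On a maximal run $I$ of other blocks, (19) at node $m$ gives $S_n(I)\le S_m(I)\le Cz$. Therefore
$$S_n(T)\le\sum_{I\text{ gaining}}\big(S_n(I)+Cz\big)+S_n(\text{tail})+o(T). \tag{23}$$
Let $\kappa>0$ be small. The constants $C$ below do not depend on it.

For the first claim take $\sigma=\kappa^2/\sqrt N$, so that $z\le C\kappa/\sqrt N$ by (15). On a gaining block, Lemma 6 gives $z\le C\kappa\,(\Omega_n(I)+\delta|I|+E_n(I))$. For small $\kappa$, (19) then yields
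$$S_n(I)+Cz\le2\delta|I|+C\kappa E_n(I).$$
By (18), the tail contributes at most $\delta$ times its length, plus $o(T)$. Using (16) in (23), we obtain
$$S_n(T)\le C\delta\kappa^{-2}\sqrt N\,E(T)+C\kappa E_n(T)+o(T).$$
By (11), $\mu\theta_n\le C$. So the sum subtracted in (17) is at most $C(\delta\kappa^{-2}N^{3/2}+\kappa)E(T)+o(T)$. Choosing first $\kappa$ and then $\delta N^{3/2}$ small gives $J\ge J^*$.

For the second claim take $\sigma=\kappa^2$, so that $z\le C\kappa$. Summing (6) over a block gives
$$\hat G\,S_n(I)=\sum_k\int_k\omega_n-\sum_k(G_k-\hat G)+O(z).$$
Since $|u|\le N^{-1/2}+N^{1/2}u^2$ for every real $u$,
$$S_n(I)+Cz\le C\big(\sqrt N\,E_n(I)+|I|/\sqrt N+\kappa\big).$$
The tail satisfies the same bound up to $o(T)$. By (23) and both parts of (16),
$$S_n(T)\le C\sqrt N\,E_n(T)+C\big(\kappa^{-2}N^{-1/2}+\kappa\big)E(T)+o(T).$$
When $2\alpha+\beta=1$, (11) gives $\mu\le C$, and so $\mu\theta_n\le C/N$. The sum subtracted in (17) is therefore at most $C(\kappa^{-2}N^{-1/2}+\kappa)E(T)+o(T)$. Choosing $\kappa$ small and then $N$ large gives $J\ge J^*$. ∎

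### G. A Policy That Beats the Greenwave

**Proposition 3.** *Take one avenue with unit weights, $L_j=1$ and $2\alpha+\beta>1$. There is $C_*$ such that, for all large $N$, the greenwave is not optimal when $\beta_1=\beta$ and $\beta_2=\dots=\beta_N=\beta-\delta$, with $\delta=C_*N^{-3/2}$. Here node 1 is the first node on the avenue.*

*Proof.* Put $\beta'=\beta-\delta$, $U'=1/(\gamma+\delta)$ and $G'=\alpha U'$. Let $h=\gamma^{-2}$, $p=\lceil\sqrt N\rceil$ and $P=\lceil\vartheta N\rceil$, where $\vartheta>0$ is chosen below. The constants $c,C$ do not depend on $\vartheta$ or $C_*$, provided that $N$ is large enough in terms of them.

*Nodes $2,\dots,N$.* These nodes switch together and repeat a pattern of $P$ cycles, indexed $0,\dots,P-1$ modulo $P$:
$$G_k=G'+u_k,\qquad R_k=\frac{\beta'(G_{k-1}+1)}{1-\beta'},\qquad u_k=\begin{cases}-h/p,&0\le k<p,\\ h/p,&p\le k<2p,\\ 0,&2p\le k<P.\end{cases}$$
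The pattern lasts $PU'$, and every red period empties the cross queues at these nodes.

Let $\phi$ start at $h/p$, with slope $\alpha-1$ during their green periods and slope $\alpha$ otherwise. Put $Q_k=-\sum_{0\le l<k}u_l\in[0,h]$ and $\rho=\alpha\beta'/(1-\beta')$. Since $1-\alpha-\rho\ge\gamma$ and $\rho<1$,
$$\phi(s_k)=h/p+(1-\alpha)Q_k-\rho Q_{k-1}\ge\gamma Q_k .$$
Thus $\phi$ is periodic, nonnegative and bounded by $C$. Moreover, $\phi(s_k)=h/p$ for $2p<k\le P$, and $\phi(s_p)\ge1/\gamma\ge G_p$.

*Node 1.* It copies this schedule, except that in cycle $p$ it takes its green period first. It therefore has one green period of length $G_{p-1}+G_p$, followed by one red period of length $R_p+R_{p+1}+1$. This saves one switching time per pattern.

Let $\phi_1$ be defined like $\phi$, from the schedule of node 1. It agrees with $\phi$ outside cycle $p$. Within that cycle it falls before it rises, and $\phi(s_p)\ge G_p$ keeps it nonnegative. Hence $x_1\le\phi_1\le\phi$.

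Given $t$, let $s\le t$ be the last time at which node 2 had no avenue queue. Then
$$X_2(t)=x_1(s)+\phi(t)-\phi(s)\le\phi(t).$$
Nodes $3,\dots,N$ hold no avenue queue, so $\Phi_1\le\phi$. The time average of $\Phi_1$ is thus at most $\frac12\alpha(1-\alpha)U'+C(1/p+p/P)$.

While the two schedules agree, $\Psi_1-\Psi_2$ grows at rate at most $\delta$. Since $\delta PU'\to0$, the extra unit of red time removes this backlog, and $\Psi_1=0$ at the end of the long red period. So $\Psi_1\le\Psi_2+C\delta P$ outside cycles $p$ and $p+1$, and $\Psi_1\le C$ within them.

*Comparison of costs.* Put $B'=\beta'/(1-\beta')$ and $f(U)=(\alpha U+1)^2/U$. By (7) and $\sum_ku_k=0$, the time average of $\Psi_2$ is $\frac12B'f(U')+O(1/(pP))$. Hence
$$J\le\tfrac12\alpha(1-\alpha)U'+\tfrac12NB'f(U')+C\Big(\frac N{pP}+\frac pP+\frac1p+\delta P\Big).$$
For large $N$ case (iii) holds, and $B\ge NB'$. So
$$J^*\ge\tfrac12\alpha(1-\alpha)\hat U+\tfrac12NB'f(\hat U).$$

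The assumption $2\alpha+\beta>1$ means that $\gamma<\alpha$. Thus $f'(U)=\alpha^2-U^{-2}\ge c$ on $[U',\hat U]$, and $\hat U-U'\ge\delta$. Therefore
$$J-J^*\le-cN\delta+C\vartheta N\delta+\frac C{\vartheta\sqrt N}.$$
Choose $\vartheta\le\min\{1,c/(2C)\}$, and then $C_*$ large. The right-hand side is negative. ∎

*Proof of Theorem 3.* Suppose first that $2\alpha+\beta<1$. Since $B\ge N(\beta-\delta)$, condition (4) holds as soon as
$$N(\beta-\delta)\ge\frac{\alpha(1-\alpha)}{(1-\beta)(1-2\alpha-\beta)},$$
and Theorem 1 applies. If $2\alpha+\beta=1$, apply Proposition 2 with arbitrarily small $\beta_-$. This proves (a).

For large $N$, the two bounds in (b) are Proposition 2 with $\beta_-=\beta/2$ and Proposition 3. For the finitely many remaining $N$, Theorem 2 gives $0<\Delta_N\le\beta$, and we adjust the constants. ∎
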